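# Minimax Dynamic Regret of Online Federated Learning under Global and Local Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective of Federated Learning (FL) can drift for two reasons: the clients' own losses change, or their shares of the data change. Ganguly and Aggarwal measure only the combined effect. They give a dynamic regret bound of $\tilde{\mathcal O}(\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}+\sqrt T\})$ for $T$ rounds with $L$ changes of total size $\Delta$. We determine how far this bound can be improved once the two causes are separated. For $N$ clients whose own losses drift by $\Gamma$, we prove upper and lower bounds for all $(T,L,\Delta,\Gamma)$. For fixed $N$ and in high dimension, they match up to $\sqrt{\log T}$. When $\Gamma\le\Delta\le1$ and $L$ is unrestricted, the rate is

$$\sqrt T+\Delta^{\frac{\gamma}{2+\gamma}}\,T^{\frac{1+\gamma}{2+\gamma}}+(\Delta^{\gamma}\Gamma^{1-\gamma})^{\frac13}\,T^{\frac23},\qquad \gamma=1-2^{-(N-1)}.$$

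For stationary clients the optimal exponents of $T$ are therefore $3/5,\ 7/11,\ 15/23,\dots$, and about $\log_2\log_2T$ such clients already make the earlier bound nearly optimal. The exponents come from a version of Dudley's approximation theorem along a path.

## I. Introduction

In Federated Learning, a server trains one model on data held by many clients, and these data change over time. Ganguly and Aggarwal [1] formulate this as online convex optimization. The global loss of round $t$ is $F^{(t)}=\sum_np_n^{(t)}F_n^{(t)}$, where $F_n^{(t)}$ is the local loss of client $n$ and $p_n^{(t)}$ is its current share of the data. Their algorithm, Master-FL, detects drift in $F^{(t)}$ and restarts training. They do not give a lower bound.

Their model has a feature with no centralized counterpart. The global loss can drift while every client is stationary, because the weights $p_n^{(t)}$ move. Moreover, the server sees the weights, since it needs them for aggregation. We ask how much regret this kind of drift must cost.

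As an example, take two stationary clients, and let the weight of the first rise from $0$ to $1$. A method that retrains whenever the global loss has moved by $\epsilon$ trains about $1/\epsilon$ models. Each takes about $\epsilon^{-2}$ rounds, so $T\approx\epsilon^{-3}$ and the regret is $T\epsilon\approx T^{2/3}$. However, the optimal loss is concave in the weight, so $\epsilon^{-1/2}$ models suffice. This suggests regret $T^{3/5}$.

With three clients the weights can zigzag across a triangle. Counting by the length of the path gives $1/\epsilon$ models, and so does approximating the optimal loss on the whole triangle. The correct count turns out to be $\epsilon^{-3/4}$. Each further client halves the gap between this exponent and $1$.

Our contributions are the following.

1. We give an algorithm, Cell-FL, that uses one aggregated gradient per round and no knowledge of the drift. Its regret is $\tilde{\mathcal O}(\mathcal R_*)$ for an explicit rate $\mathcal R_*$ that depends on $(N,T,L,\Delta,\Gamma)$. It always meets the bound of [1], and it improves that bound polynomially in the first two regimes of this work in Table I.
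2. We prove a matching lower bound for all randomized first-order algorithms. It holds with exact gradients, access to all past losses, and advance knowledge of the weights. In particular, it applies to Master-FL.
3. For the upper bound, we show that a $1$-Lipschitz convex function of $k$ variables can be approximated within $\epsilon$ along any path of unit length by $\mathcal O_k(\epsilon^{-(1-2^{-k})})$ tangent planes.

**Table I.** Dynamic regret for convex Lipschitz losses. Here $\mathcal R_0=\min\{\sqrt{(L+1)T},\,\Delta^{1/3}T^{2/3}+\sqrt T\}$ and $\gamma=1-2^{-(N-1)}$. Logarithms are omitted, as are factors depending on $N$ in the third and fourth rows. Corollary 1 gives the exact conditions.

| Reference | Gradients | Regime | Regret | Lower bound |
|---|---|---|---|---|
| [2] | noisy | centralized, $\Delta\ge1$ | $\Delta^{1/3}T^{2/3}$ | yes |
| [1] | exact | any $L,\Delta$ | $\mathcal R_0$ | no |
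| This work | exact | $\Gamma\le\Delta\le1$ | $\sqrt T+\Delta^{\frac\gamma{2+\gamma}}T^{\frac{1+\gamma}{2+\gamma}}+(\Delta^\gamma\Gamma^{1-\gamma})^{\frac13}T^{\frac23}$ | yes |
| This work | exact | $\Gamma=0$, unrestricted weights | $T^{\frac{N+1}{N+3}}$ | yes |
| This work | exact | $\Gamma\ge\Delta$, or $N\gtrsim\log\log T$ | $\mathcal R_0$ | yes |

Section II discusses earlier work, and Section III sets up the problem. Section IV describes the algorithm, and Section V states and interprets the results. The proofs are in the appendices.

## II. Related Work on Dynamic Regret and Convex Approximation

Besbes, Gur and Zeevi [2] proved that $\Delta^{1/3}T^{2/3}$ is the minimax rate with noisy gradients. Strongly adaptive methods attain it, up to logarithms, without knowing $\Delta$ [3], [4]. The lower bound of [2] uses noise to hide which loss is active, so it does not apply to the exact gradients of [1]. Yang et al. [5] study exact gradients in terms of the path length of the minimizers.

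In the federated setting, Master-FL builds on the reduction of Wei and Luo [6]. Park et al. [7] also obtain the exponent $2/3$, and appeal to the noisy lower bound for its optimality. Dorn et al. [8] go beyond aggregate drift, with upper and lower bounds for clients that have different drift speeds and sampling noise. Their weights are fixed, so the effect studied here is absent. Keeping several models for recurring conditions is an established idea, both for expert advice [9] and for cyclic client populations [10]. In those works the number of models is a parameter of the problem. Here the main task is to determine it.

That task belongs to convex approximation. By the theorems of Dudley [11] and of Bronshtein and Ivanov [12], $\mathcal O_k(\epsilon^{-k/2})$ tangent planes approximate a Lipschitz convex function on a $k$-dimensional ball. Giesen et al. [13] prove the corresponding count $\Theta(\epsilon^{-1/2})$ for one-parameter solution paths, which underlies the two-client example above. Along a path of unit length, these results give nothing better than the trivial $1/\epsilon$ once $k\ge2$. Arya, da Fonseca and Mount [14], [15] refine Dudley's bound for thin bodies by packing local regions and comparing primal and dual volumes. We follow that strategy, but sort the regions by shape and count each shape at its own scale.

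We borrow three further tools. Our regions are ellipsoids defined by a log-Laplace transform, as in Bubeck and Eldan [16], and integrating its Hessian determinant is a device of Klartag [17]. Our aggregation rule is the standard one for sleeping experts [18], [3]. The lower bound uses the classical technique of hiding signs in a maximum of affine functions [19], [20].

## III. Problem Formulation

There are $N\ge2$ clients and $T\ge2$ rounds, and we write $k=N-1$. In round $t$, client $n$ has a local loss $F_n^{(t)}$ and a weight $p_n^{(t)}\ge0$, where $\sum_np_n^{(t)}=1$. Losses and weights are fixed before learning starts. Models lie in the Euclidean unit ball $\mathcal X\subset\mathbb R^d$. The global loss and the dynamic regret are

$$F^{(t)}=\sum_{n=1}^Np_n^{(t)}F_n^{(t)},\qquad R_{[1,T]}=\sum_{t=1}^T\Big[F^{(t)}(x^{(t)})-\min_{\mathcal X}F^{(t)}\Big].$$

**Assumption 1 (Loss functions).** Each $F_n^{(t)}:\mathcal X\to[0,1]$ is convex and $1$-Lipschitz. It comes with a fixed subgradient selection $\nabla F_n^{(t)}$ of norm at most $1$.

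The corresponding assumption in [1] is stated on $\mathbb R^d$. We restrict it to a ball because a bounded convex function on $\mathbb R^d$ is constant.

**Definition 1 (Global and local drift).** For $t\ge2$, let

$$\Delta_t=\|F^{(t)}-F^{(t-1)}\|_\infty,\qquad\Gamma_t=\max_n\|F_n^{(t)}-F_n^{(t-1)}\|_\infty,$$

with suprema taken over $\mathcal X$. An instance has *budgets* $(L,\Delta,\Gamma)$ if at most $L$ of the $\Delta_t$ are nonzero, $\sum_t\Delta_t\le\Delta$, and $\sum_t\Gamma_t\le\Gamma$. Here $\Delta,\Gamma\ge0$ and $0\le L\le T-1$.

The choice $\Gamma=T$ imposes no restriction and recovers the setting of [1]. The choice $\Gamma=0$ means that the clients are stationary.

**Definition 2 ($K$-query algorithm).** At the start of round $t$ the algorithm learns $p^{(t)}$. During the round it adaptively chooses up to $K\ge1$ points. At each point it receives the value and subgradient of $F_n^{(\tau)}$ for every $n$ and every $\tau\le t$. It may commit to $x^{(t)}$ at any moment of the round, and it may randomize.

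Master-FL evaluates losses at the model of the active instance, at the $N$ local updates, and at their average. It is thus an $(N+2)$-query algorithm. Our lower bound also allows points outside $\mathcal X$, so it covers unprojected updates.

**Definition 3 (The rate).** For $\epsilon\in(0,1]$, put $A=\Delta/\epsilon$ and $\Lambda=1+\Gamma/\epsilon$. With the convention $0^0=1$, define

$$B_q=A^{1-2^{-q}}\big(\Lambda\,\epsilon^{-(k-q)/2}\big)^{2^{-q}}\quad(0\le q\le k),\qquad M(\epsilon)=1+\min\{L,\,A,\,B_0,\dots,B_k\}.\tag{1}$$

The function $M$ is continuous and nonincreasing, and takes values in $[1,T]$. Hence $T\epsilon^2=M(\epsilon)$ has a unique solution $\epsilon_*\in[T^{-1/2},1]$. We set $\mathcal R_*=T\epsilon_*$.

Informally, $M(\epsilon)$ is the number of models needed for accuracy $\epsilon$. The equation for $\epsilon_*$ says that training all of them takes the whole horizon.

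Let $\epsilon_0$ be the solution when the terms $B_q$ are dropped from (1). The positive root of $T\epsilon^2=1+\Delta/\epsilon$ lies between the maximum and the sum of $T^{-1/2}$ and $(\Delta/T)^{1/3}$. Therefore

$$\mathcal R_*\le T\epsilon_0,\qquad\tfrac12\mathcal R_0\le T\epsilon_0\le\mathcal R_0:=\min\{\sqrt{(L+1)T},\ \Delta^{1/3}T^{2/3}+\sqrt T\}.\tag{2}$$

## IV. Algorithmic Framework

Cell-FL keeps a model for each combination of a time interval and a region of weights. A model is trained only while the round and the weights belong to it, and it is retained in between.

First round the weights. Let $w_i^{(t)}=\lfloor kTp_i^{(t)}\rfloor/(kT)$ for $i\le k$. Then $w^{(t)}$ lies in the grid

$$\mathcal G=\Big\{w\in(kT)^{-1}\mathbb Z_{\ge0}^k:\ \sum_iw_i\le1\Big\}.$$

Let $\mathcal Q$ be the family of sets $\{w\in\mathcal G:f(w)\le0\}$, where $f$ is a polynomial of degree at most two. It contains $\mathcal G$. These polynomials form a vector space of dimension at most $N^2$, so $\mathcal Q$ has VC dimension at most $N^2$. Sauer's lemma gives

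$$|\mathcal Q|\le(|\mathcal G|+1)^{N^2}\le(NT)^{N^3}.\tag{3}$$

**Definition 4 (Cell).** For an interval $I\subseteq[1,T]$ of rounds and $Q\in\mathcal Q$, the cell $C(I,Q)$ is $\{t\in I:w^{(t)}\in Q\}$.

An *expert* is a triple $e=(I,Q,\eta)$ with $\eta\in\mathcal H=\{2^{-i}:2\le i\le\lceil\log_2T\rceil+2\}$. It is *awake* in the rounds of $C(I,Q)$.

**Algorithm 1: Cell-FL**

Give every expert the model $y_e=0$. Give it the score $W_e=1$ if $Q=\mathcal G$, and $W_e=1/|\mathcal Q|$ otherwise. In each round $t$:

1. The server collects the dataset sizes and finds the awake experts.
2. It broadcasts $x^{(t)}=\sum_e\eta_eW_ey_e\big/\sum_e\eta_eW_e$, where both sums run over the awake experts.
3. The clients return their gradients, and the server forms $g_t=\sum_np_n^{(t)}\nabla F_n^{(t)}(x^{(t)})$.
4. Each awake expert is updated, in this order, by
$$W_e\leftarrow W_e\big(1+\eta_e\langle g_t,x^{(t)}-y_e\rangle\big),\qquad y_e\leftarrow\operatorname{Proj}_{\mathcal X}(y_e-\eta_eg_t).$$

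**Remark 1.** The clients compute and communicate as much as in one-step FedAvg. The server stores up to $T^3(NT)^{N^3}$ models. This is polynomial for fixed $N$ but not practical. The purpose of the algorithm is to show which regret is attainable.

## V. Main Results

We first bound the regret on one cell. We then count the cells needed to cover the horizon, which gives the upper bound. The lower bound and the explicit rates follow.

### A. Single Cell Regret Analysis

**Lemma 1 (Cell regret).** *For every cell $C=C(I,Q)$, every $u\in\mathcal X$ and every $\eta\in\mathcal H$, Cell-FL satisfies*

$$\sum_{t\in C}\big[F^{(t)}(x^{(t)})-F^{(t)}(u)\big]\le\frac\lambda\eta+5\eta|C|.$$

*One may take $\lambda=\lambda_0:=1+\ln(2T^3)$ when $Q=\mathcal G$, and $\lambda=\lambda_1:=\lambda_0+N^3\ln(NT)$ in general.*

*Proof.* See Appendix A.

### B. Approximating a Convex Function along a Path

Write $\mathbb B(o,\rho)$ for the closed Euclidean ball with center $o$ and radius $\rho$. For $r,D\ge1$, define

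$$r_i=\min\{r^{2^{i-1}},\sqrt D\},\qquad\Pi(r,D)=\prod_{i=1}^kr_i=\min_{0\le q\le k}r^{2^q-1}D^{(k-q)/2}.\tag{4}$$

**Lemma 2 (Ellipsoid cover).** *Let $V:\mathbb R^k\to\mathbb R$ be convex and $1$-Lipschitz, and let $A\ge0$ and $D\ge1$. Let $S\subset\mathbb B(0,D)$ be a finite set that can be covered by at most $1+A/\rho$ balls of radius $\rho$, for every $\rho\ge1$. Then there are a subset $P\subseteq S$ and ellipsoids $E_\theta$ centered at the points $\theta\in P$ with the following properties.*

1. *The ellipsoids cover $S$, and no point lies in more than $13^k$ of them.*
2. *Every affine function $a\le V$ with $a(\theta)=V(\theta)$ satisfies $V-a\le5(k+1)$ on $E_\theta$.*
3. *For every $r\ge1$, we have $|P|\le144^k(k+1)\big(A/r+\Pi(r,D)\big)$.*

*Proof.* See Appendix B.

**Interpretation of Lemma 2.** Points on a path of length $A$ satisfy the covering hypothesis. Since $\Pi(r,D)\le r^{2^k-1}$, the choice $r=A^{2^{-k}}$ gives $\mathcal O_k(A^{1-2^{-k}})$ ellipsoids when $A\ge1$. Letting $r\to\infty$ recovers Dudley's count $\mathcal O_k(D^{k/2})$. The other values of $q$ in (4) interpolate between these two bounds.

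### C. Dynamic Regret Analysis of Cell-FL

**Lemma 3 (Number of cells).** *Fix an instance with budgets $(L,\Delta,\Gamma)$ and let $\epsilon\in[1/T,1]$. The rounds can be covered by at most $2N\,144^kM(\epsilon)$ cells, with each round in at most $13^k$ of them, so that each cell $C$ has a model $u_C\in\mathcal X$ satisfying*

$$F^{(t)}(u_C)-\min_{\mathcal X}F^{(t)}\le25N^2\epsilon\qquad\text{for all }t\in C.$$

*Proof.* See Appendix C.

**Theorem 1 (Upper bound).** *There is an absolute constant $c$ such that, in every dimension and on every instance with budgets $(L,\Delta,\Gamma)$, Cell-FL satisfies*

$$R_{[1,T]}\le\min\{c^N\mathcal R_*,\ c\,\mathcal R_0\}\sqrt{\log T}.$$

*Proof.* See Appendix D.

### D. Lower Bound

**Theorem 2 (Lower bound).** *Let $d\ge k+15K/\epsilon_*^2$, which holds whenever $d\ge N+15KT$. For every $K$-query algorithm there is an instance with budgets $(L,\Delta,\Gamma)$ on which*

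$$\mathbb E\,R_{[1,T]}\ge\frac{\mathcal R_*}{5120\,(N^2+\sqrt K)}.$$

*All weights in this instance are rational and at least $1/(2N)$. The bound holds even if the algorithm is given the entire weight sequence in advance.*

*Proof.* See Appendix E.

**Interpretation of Theorems 1 and 2.** For fixed $N$ and $K$, the minimax regret in high dimension is $\mathcal R_*$ up to a factor $\mathcal O(\sqrt{\log T})$. In the hard instance the weights move like the digits of an odometer, and each reading requires a new model. A digit that takes more values needs a larger change of weight per step, but a slow digit steps rarely. With digit ranges $r,r^2,r^4,\dots$, every digit consumes the same amount of drift. The same sequence gives the thresholds in the proof of Lemma 2, which is why the bounds agree.

### E. Explicit Rates

Below, $\asymp$ denotes equality up to absolute constants.

**Corollary 1.**

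1. *If $L=T-1$ and $\Gamma\le\Delta\le1$, then with $\gamma=1-2^{-(N-1)}$,*
$$\mathcal R_*\asymp\sqrt T+\Delta^{\frac\gamma{2+\gamma}}T^{\frac{1+\gamma}{2+\gamma}}+(\Delta^\gamma\Gamma^{1-\gamma})^{\frac13}T^{\frac23}.$$
2. *If $\Gamma=0$, then $\mathcal R_*\le\sqrt2\,T^{\frac{N+1}{N+3}}$ for all $L$ and $\Delta$. If also $L=T-1$ and $\Delta\ge T^{\frac{N-2}{N+3}}$, then $\mathcal R_*\ge T^{\frac{N+1}{N+3}}$.*
3. *If $\Gamma\ge\Delta$, then $\mathcal R_*\asymp\mathcal R_0$. For $d\ge N+15KT$, every $K$-query algorithm has worst-case expected regret $\Omega(\mathcal R_0/\sqrt K)$.*
4. *Suppose $1+\Delta\le T^{1-\delta}$ for some $\delta>0$, and $N\ge N_0:=1+\lceil\log_2\log_2T+6/\delta\rceil$. Then $\mathcal R_*\asymp\mathcal R_0$, even if $\Gamma=0$. For $d\ge N+15KT$, every $K$-query algorithm has worst-case expected regret $\Omega(\mathcal R_0/(N_0^2+\sqrt K))$.*

*Proof.* See Appendix F.

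**Interpretation of Corollary 1.** For stationary clients and $\Delta=1$, the optimal exponent of $T$ is as follows.

| Clients | $2$ | $3$ | $4$ | $5$ | $N$ | Bound of [1] |
|---|---|---|---|---|---|---|
| Exponent | $\frac35$ | $\frac7{11}$ | $\frac{15}{23}$ | $\frac{31}{47}$ | $\frac{2^N-1}{3\cdot2^{N-1}-1}$ | $\frac23$ |

Part 1 shows that local drift brings back the exponent $2/3$, but with a weighted geometric mean of the two drifts in place of $\Delta$. Part 2 gives sublinear regret even when $\Delta$ is proportional to $T$, where the bound of [1] is trivial. Parts 3 and 4 identify when that bound cannot be improved. Together with Theorems 1 and 2, part 4 also removes the need to fix $N$. For fixed $\delta$ and $K$, the upper and lower bounds differ by a power of $\log T$ uniformly in $N$.

## VI. Conclusions

We determined the minimax dynamic regret of online FL in terms of the global drift, the local drift, the number of changes and the number of clients. For any fixed number of stationary clients, the bound of Ganguly and Aggarwal can be improved by a power of $T$. That power shrinks by about half with each added client, and the gain disappears at about $\log_2\log_2T$ clients.

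The lower bound uses nonsmooth losses in high dimension, so smaller regret may be possible for smooth losses or small $d$. We also leave open whether the factor $\sqrt{\log T}$ is necessary, and whether a practical server can attain the rate.

## Appendix A. Single Cell Regret: Proof of Lemma 1

There are at most $T^2$ intervals and $T$ step sizes, so the initial scores sum to at most $2T^3$. Each update multiplies a score by a number in $[1/2,3/2]$, so the scores stay positive. By the choice of $x^{(t)}$,

$$\sum_{e\text{ awake}}\eta_eW_e\langle g_t,x^{(t)}-y_e\rangle=0.$$

The sum of the scores is therefore constant.

Fix $e=(I,Q,\eta)$. Let $y_t$ be its model at the start of round $t$, and put $s_t=\langle g_t,x^{(t)}-y_t\rangle\in[-2,2]$. Its final score is at most $2T^3$. Using (3) and the inequality $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get

$$\eta\sum_{t\in C}s_t-4\eta^2|C|\le\sum_{t\in C}\ln(1+\eta s_t)\le\lambda-1.$$

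For $t\in C$, the projected step satisfies $\|y_{t+1}-u\|^2\le\|y_t-u\|^2-2\eta\langle g_t,y_t-u\rangle+\eta^2$. The model does not move outside $C$, so telescoping gives

$$\sum_{t\in C}\langle g_t,y_t-u\rangle\le\frac1{2\eta}+\frac{\eta|C|}2.$$

By convexity, $F^{(t)}(x^{(t)})-F^{(t)}(u)\le s_t+\langle g_t,y_t-u\rangle$. Summing over $C$ proves the lemma. ∎

## Appendix B. Ellipsoid Cover: Proof of Lemma 2

We use two published facts.

**Fact 1** ([16, Lemma 2]). A centered real log-concave random variable $X$ satisfies $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$.

**Fact 2** ([21, Theorem 2.1.1]). Let $\psi\in C^3(\mathbb R^k)$ have positive definite Hessian $H$, and write $\|v\|_\theta^2=v^\top H(\theta)v$. Suppose that $|\nabla^3\psi(\theta)[v,v,v]|\le2\|v\|_\theta^3$ for all $\theta$ and $v$. If $\|\xi-\theta\|_\theta\le s<1$, then for all $v$,

$$(1-s)\|v\|_\theta\le\|v\|_\xi\le(1-s)^{-1}\|v\|_\theta.\tag{5}$$

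### 1. A smooth surrogate

Let $U=V+\|\cdot\|$, and let $U^*$ be its convex conjugate. Then $U^*=+\infty$ outside $\mathbb B(0,2)$. Also $U^*\ge-U(0)$, with equality on $\partial U(0)$, which contains a unit ball. We can therefore define the smooth functions

$$\psi_0(\theta)=\ln\int_{\mathbb R^k}e^{\langle\theta,z\rangle-U^*(z)}\,dz,\qquad\psi(\theta)=\psi_0(\theta)+\frac{\|\theta\|^2}{2D}.$$

Let $\pi_\theta$ be the log-concave probability density proportional to the integrand. The first three derivatives of $\psi_0$ are its mean, covariance and third central moment. In particular,

$$\|\nabla\psi_0\|\le2,\qquad H:=\nabla^2\psi=\nabla^2\psi_0+I/D\succeq I/D.$$

One-dimensional marginals of $\pi_\theta$ are log-concave. Fact 1, applied in the directions $v$ and $-v$, shows that $\psi$ satisfies the hypothesis of Fact 2.

We next compare subgradients of $U$ with the gradient of $\psi_0$. We claim that

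$$|\langle v,\zeta-\nabla\psi_0(\theta)\rangle|\le\sqrt e\,(k+1)\|v\|_\theta\qquad\text{for all }\zeta\in\partial U(\theta).\tag{6}$$

By Fenchel's equality, $\zeta$ maximizes $\pi_\theta$. Let $\beta=k/(k+1)$. Log-concavity gives $\pi_\theta(\zeta+\beta(z-\zeta))\ge\pi_\theta(z)$ for every $z$. Hence, if $Z\sim\pi_\theta$, the density of $Z'=\zeta+\beta(Z-\zeta)$ is at most $\beta^{-k}\pi_\theta\le e\,\pi_\theta$. Put $\mu=\mathbb EZ=\nabla\psi_0(\theta)$. Since $\mathbb EZ'-\mu=(\zeta-\mu)/(k+1)$, Jensen's inequality gives

$$\frac{\langle v,\zeta-\mu\rangle^2}{(k+1)^2}\le\mathbb E\langle v,Z'-\mu\rangle^2\le e\,\mathbb E\langle v,Z-\mu\rangle^2\le e\|v\|_\theta^2.$$

This proves (6).

### 2. Covering and overlap

Let $E(\theta,s)=\{\xi:\|\xi-\theta\|_\theta\le s\}$. Choose a maximal set $P\subseteq S$ such that the ellipsoids $E(\theta,1/6)$, $\theta\in P$, are disjoint. Put $E_\theta=E(\theta,1/2)$.

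For any $\theta'\in S$, maximality provides $\theta\in P$ and $\xi\in E(\theta,1/6)\cap E(\theta',1/6)$. Two applications of (5) give

$$\|\theta'-\theta\|_\theta\le\|\xi-\theta\|_\theta+(6/5)^2\|\theta'-\xi\|_{\theta'}\le\tfrac16+\tfrac6{25}<\tfrac12.$$

So the $E_\theta$ cover $S$.

Now fix any point $\xi$. If $\xi\in E_\theta$, the norms $\|\cdot\|_\theta$ and $\|\cdot\|_\xi$ agree within a factor of two. Thus $\|\theta-\xi\|_\xi\le1$, and $E(\theta,1/6)$ contains the $\|\cdot\|_\xi$-ball of radius $1/12$ around $\theta$. These balls are disjoint and lie in $E(\xi,13/12)$. Comparing volumes shows that there are at most $13^k$ of them. This proves property 1.

### 3. Approximation error

Let $\|v\|_\theta\le1/2$, and let $a$ be as in property 2. Since $a$ is affine,

$$a(\theta+v)=2V(\theta)-a(\theta-v)\ge2V(\theta)-V(\theta-v).$$

Choose $\zeta_\pm\in\partial U(\theta\pm v)$. As $U-V$ is convex,

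$$V(\theta+v)-a(\theta+v)\le U(\theta+v)+U(\theta-v)-2U(\theta)\le\langle\zeta_+-\zeta_-,v\rangle.$$

By (5), $\|v\|_{\theta+sv}\le1$ for $|s|\le1$. Applying (6) at $\theta\pm v$ bounds the last expression by

$$2\sqrt e\,(k+1)+\int_{-1}^1v^\top\nabla^2\psi_0(\theta+sv)\,v\,ds\le2\sqrt e\,(k+1)+2\le5(k+1).$$

This proves property 2.

### 4. Counting by shape

Fix $r\ge1$. Take $r_1,\dots,r_k$ from (4), and put $r_{k+1}=D$. For $\theta\in P$, let $\ell_1\le\dots\le\ell_k$ be the semi-axes of $E(\theta,1)$. They are at most $\sqrt D$, since $H\succeq I/D$. Define the *type* of $\theta$ to be the least $j\le k$ with $\ell_j>r_j$, or $k+1$ if there is no such $j$.

**Claim.** *A Euclidean ball of radius $r_j$ contains at most $144^k\prod_{i<j}r_i$ points of type $j$.*

Let the ball be $\mathbb B(o,\rho)$, where $\rho=r_j\le D$. A point $\theta$ of type $j$ has $\ell_i\le r_i\le\rho$ for $i<j$, and $\ell_i>\rho$ for $i\ge j$. For each such point in the ball, let $E'_\theta$ be the ellipsoid with the center and axis directions of $E_\theta$ and with semi-axes $\min\{\ell_i,\rho\}/6$. It lies in $E(\theta,1/6)\cap\mathbb B(o,2\rho)$, so these ellipsoids are disjoint. If $\omega_k$ is the volume of the unit ball, then

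$$\operatorname{vol}(E'_\theta)=\omega_k\,6^{-k}\rho^{\,k-j+1}\prod_{i<j}\ell_i.$$

Consider the map $\Phi(\xi)=\nabla\psi(\xi)+(\xi-o)/\rho$. It is the gradient of a strictly convex function, so it is injective. On $E'_\theta$, inequality (5) bounds its Jacobian determinant from below:

$$\det\Big(H(\xi)+\frac I\rho\Big)\ge\prod_{i=1}^k\Big(\frac1{4\ell_i^2}+\frac1\rho\Big)\ge4^{-k}\rho^{-(k-j+1)}\prod_{i<j}\ell_i^{-2}.$$

The images $\Phi(E'_\theta)$ are therefore disjoint, and each has volume at least

$$\omega_k\,24^{-k}\prod_{i<j}\ell_i^{-1}\ge\omega_k\,24^{-k}\prod_{i<j}r_i^{-1}.$$

On the other hand, for $\xi\in\mathbb B(o,2\rho)$ we have $\|\Phi(\xi)-o/D\|\le2+2\rho/D+2\le6$. So the images have total volume at most $\omega_k6^k$. This proves the claim.

A type $j\le k$ can occur only if $r_j<\sqrt D$. In that case $r_i=r^{2^{i-1}}$ for all $i\le j$, and so $\prod_{i<j}r_i=r_j/r$. Covering $S$ by balls of radius $r_j$ bounds the number of points of type $j$ by

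$$144^k\Big(1+\frac A{r_j}\Big)\prod_{i<j}r_i\le144^k\Big(\Pi(r,D)+\frac Ar\Big).$$

For type $k+1$, the single ball $\mathbb B(0,D)$ gives the bound $144^k\Pi(r,D)$. Summing over the $k+1$ types proves property 3. ∎

## Appendix C. Number of Cells: Proof of Lemma 3

Let $m=M(\epsilon)-1$, so that $m\le A$. If $m>0$, then (1) and (4) give the identity

$$\Lambda\,\Pi(A/m,\,1/\epsilon)=m\min_{0\le q\le k}(B_q/m)^{2^q}.\tag{7}$$

The right side is at least $m$. It equals $m$ when some $B_q$ attains the minimum in (1).

For an interval $I=[s,s']$, write $\Delta_I=\sum_{s<t\le s'}\Delta_t$, and define $\Gamma_I$ in the same way. For any $\tau>0$, cutting greedily splits $I$ into at most $1+\Delta_I/\tau$ intervals of global drift at most $\tau$. The same holds for local drift.

**Case 1: $m=L$ or $m=A$.** Split $[1,T]$ into at most $M(\epsilon)$ intervals of global drift at most $\epsilon$. Each is a cell with $Q=\mathcal G$. A minimizer of its first loss is $2\epsilon$-optimal throughout it.

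**Case 2: $m=B_q<\min\{L,A\}$ for some $q$.** Here $A>0$, so $m>0$. Split $[1,T]$ into at most $\Lambda$ intervals with $\Gamma_I\le\epsilon$. Fix one such interval $I$, with first round $s$, and define

$$F_w=F_N^{(s)}+\sum_{i=1}^kw_i\big(F_i^{(s)}-F_N^{(s)}\big).$$

Freezing the local losses costs at most $\epsilon$, and rounding the weights costs at most $1/T$. Hence

$$\|F^{(t)}-F_{w^{(t)}}\|_\infty\le2\epsilon\qquad(t\in I).\tag{8}$$

The functions $F_i^{(s)}-F_N^{(s)}$ span a normed space of dimension at most $k$. By Auerbach's lemma, it has a basis $(e_i)$ with $\|e_i\|_\infty=1$ in which every coordinate of a function $f$ has absolute value at most $\|f\|_\infty$. Let $b(w)$ be the coordinate vector of $F_w-F_N^{(s)}$. Padding with zeros to dimension $k$ if necessary, put

$$z(x)=-\frac{(e_i(x))_i}{\sqrt k},\qquad\vartheta(w)=\frac{b(w)}{5\sqrt k\,\epsilon},\qquad a_x(\theta)=\langle\theta,z(x)\rangle-\frac{F_N^{(s)}(x)}{5k\epsilon}.$$

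Then $\vartheta$ is linear, $\|z(x)\|\le1$, and

$$F_w(x)=-5k\epsilon\,a_x(\vartheta(w)),\qquad\|\vartheta(w)-\vartheta(w')\|\le\frac{\|F_w-F_{w'}\|_\infty}{5\epsilon}.\tag{9}$$

The function $V=\max_{x\in\mathcal X}a_x$ is convex and $1$-Lipschitz. Taking $w'=0$ in (9) shows that $S=\{\vartheta(w^{(t)}):t\in I\}$ lies in $\mathbb B(0,1/\epsilon)$.

For $\rho\ge1$, split $I$ into at most $1+\Delta_I/(\rho\epsilon)$ intervals of global drift at most $\rho\epsilon$. By (8) and (9), the points of $S$ from any one of them have diameter at most $(\rho+4)/5\le\rho$. So Lemma 2 applies with length parameter $\Delta_I/\epsilon$ and with $D=1/\epsilon$.

For each resulting ellipsoid, the set $Q_\theta=\{w\in\mathcal G:\vartheta(w)\in E_\theta\}$ belongs to $\mathcal Q$, because $\vartheta$ is linear. The cells $C(I,Q_\theta)$ cover $I$ with overlap at most $13^k$. Choose $u\in\mathcal X$ with $a_u(\theta)=V(\theta)$. By property 2 and (9), the model $u$ is $25kN\epsilon$-optimal for $F_w$ whenever $w\in Q_\theta$. By (8), its error in each round of the cell is at most $(25kN+4)\epsilon\le25N^2\epsilon$.

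Finally, sum property 3 over the intervals $I$, with $r=A/m$. By (7), the number of cells is at most

$$144^kN\big(A/r+\Lambda\,\Pi(r,1/\epsilon)\big)=2N\,144^km.\qquad∎$$

## Appendix D. Dynamic Regret of Cell-FL: Proof of Theorem 1

Let $\epsilon\in[T^{-1/2},1]$. Suppose that the rounds are covered by at most $c_1T\epsilon^2$ cells with overlap at most $c_2$, and that each cell has a model that is $c_3\epsilon$-optimal throughout it. The regret of each round is nonnegative, so the total regret is at most the sum of the regrets on the cells. Lemma 1 gives, for every $\eta\in\mathcal H$,

$$R_{[1,T]}\le\frac{c_1T\epsilon^2\lambda}\eta+5c_2\eta T+c_2c_3\epsilon T.$$

If $\epsilon\sqrt\lambda\le1/4$, choose $\eta\in\mathcal H$ between $\epsilon\sqrt\lambda/2$ and $\epsilon\sqrt\lambda$. Otherwise use $R_{[1,T]}\le T\le4T\epsilon\sqrt\lambda$. In both cases,

$$R_{[1,T]}\le(2c_1+5c_2+c_2c_3)\,T\epsilon\sqrt\lambda.$$

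For the first bound, take $\epsilon=\epsilon_*$ and $\lambda=\lambda_1$. Lemma 3 supplies $c_1=2N\,144^k$, $c_2=13^k$ and $c_3=25N^2$.

For the second bound, take $\epsilon=\epsilon_0$. Split the horizon into at most $1+\min\{L,\Delta/\epsilon_0\}=T\epsilon_0^2$ intervals of global drift at most $\epsilon_0$. Then $c_1=c_2=1$, $c_3=2$ and $\lambda=\lambda_0$, and (2) completes the proof. ∎

## Appendix E. Lower Bound: Proof of Theorem 2

We construct a random instance whose weights are deterministic and whose every realization respects the budgets. It suffices to bound the regret averaged over this instance.

### 1. Parameters

Let $\epsilon=\epsilon_*$, $m=M(\epsilon)-1$ and $J=\max\{1,\lceil m/2\rceil\}$. Then

$$T\epsilon^2/3\le J\le T,\qquad J-1\le m/2.$$

Put $r=A/m$ if $m>0$, and $r=1$ otherwise. Take $r_i$ and $\Pi=\Pi(r,1/\epsilon)$ from (4). By (1) and (7),

$$m\le L,\qquad\epsilon rm\le\Delta,\qquad m\le\Lambda\Pi.\tag{10}$$

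Let $\nu_i=\lceil r_i\rceil$, so that $\nu_i^2\le4/\epsilon$. Since $r_1\le r$ and $r_{i+1}\le r_i^2$, induction gives $r_i\le r\prod_{l<i}r_l$. Consequently,

$$\nu_i\le2r\prod_{l<i}\nu_l.\tag{11}$$

Choose a rational $\sigma$ between $\epsilon/(128(N^2+\sqrt K))$ and $\epsilon/(64(N^2+\sqrt K))$. Set

$$h=\Big\lceil\frac{4KT}J\Big\rceil\le\frac{15K}{\epsilon^2},\qquad\alpha_i=\frac1{2N\nu_i},\qquad\beta_i=8N\sigma\nu_i.$$

These choices satisfy

$$\alpha_i\beta_i=4\sigma,\qquad\sum_{i=1}^k\beta_i\nu_i\le\frac{32N^2\sigma}\epsilon\le\frac12,\qquad\sigma\sqrt h\le\frac12.\tag{12}$$

### 2. The instance

Write $x=(y,v)\in\mathbb R^k\times\mathbb R^h$, ignoring any remaining coordinates. Let $\mathcal A=\prod_{i=1}^k\{0,\dots,\nu_i-1\}$. For $a\in\mathcal A$, define the affine function

$$c_a(y)=\sum_{i=1}^k\beta_i\Big(a_iy_i-\frac{\alpha_ia_i^2}2\Big).$$

Split the rounds into $J$ consecutive *phases*, each of length at least $\lfloor T/J\rfloor\ge T/(2J)$. Write the phase number $j\in\{0,\dots,J-1\}$ in mixed radix as

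$$j=b\,|\mathcal A|+\sum_{i=1}^ka_i\prod_{l<i}\nu_l,\qquad a\in\mathcal A.$$

We call $b$ the *epoch* of the phase. For every epoch $b$ and every $a\in\mathcal A$, draw an independent uniform vector $s_{b,a}\in\{-1,1\}^h$. Define

$$G_b(y,v)=\max_{a\in\mathcal A}\big\{c_a(y)+\|v-\sigma s_{b,a}\|_\infty\big\}.$$

Throughout epoch $b$, the local losses are

$$F_N=\frac12+\frac1{10}\Big(G_b+\frac1{2N}\sum_{i=1}^ky_i\Big),\qquad F_i=F_N-\frac{y_i}{10}\quad(i\le k).$$

In phase $(b,a)$, the weights are $p_i=1/(2N)+\beta_ia_i$ for $i\le k$, and $p_N=1-\sum_{i\le k}p_i$.

The weights are rational, and by (12) they are at least $1/(2N)$. They can be realized by giving each client a suitable number of copies of one data point. Also by (12), $G_b$ is $3/2$-Lipschitz, and $G_b(0)=\sigma$. The local losses are therefore convex and $3/10$-Lipschitz, with values in $[0,1]$ on $\mathcal X$.

In phase $(b,a)$, the global loss is

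$$F^{(t)}=\frac12+\frac1{10}\Big(G_b-\sum_{i=1}^k\beta_ia_iy_i\Big).\tag{13}$$

Up to an additive constant, this equals $(G_b-c_a)/10$. By definition, $G_b-c_a\ge\|v-\sigma s_{b,a}\|_\infty$.

Let $y^a=(\alpha_ia_i)_i$. The point $(y^a,\sigma s_{b,a})$ lies in $\mathcal X$, since both parts have norm at most $1/2$. For $a'\ne a$,

$$c_{a'}(y^a)-c_a(y^a)=-2\sigma\|a'-a\|^2\le-2\sigma,\qquad\|\sigma s_{b,a}-\sigma s_{b,a'}\|_\infty\le2\sigma.$$

So $G_b-c_a$ vanishes at that point. It follows that, for every $(y,v)$,

$$F^{(t)}(y,v)-\min_{\mathcal X}F^{(t)}\ge\tfrac1{10}\|v-\sigma s_{b,a}\|_\infty.\tag{14}$$

### 3. The budgets

*Number of changes.* The global loss changes at most $J-1\le L$ times.

*Local drift.* The local losses change only between epochs, and $\|G_{b+1}-G_b\|_\infty\le2\sigma\le\epsilon/2$. By (10), the number of epoch changes is at most

$$\frac{J-1}{|\mathcal A|}\le\frac m{2\Pi}\le\frac12\Big(1+\frac\Gamma\epsilon\Big).$$

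This number is zero if $\Gamma<\epsilon$, and at most $\Gamma/\epsilon$ otherwise. The local drift is thus at most $\Gamma$.

*Global drift.* Digit $a_i$ starts at zero and increases by one at most $(J-1)/\prod_{l<i}\nu_l$ times. Its total decrease is at most its total increase. By (13), (11) and (10), the global drift is at most

$$(J-1)\Big(2\sigma+\sum_{i=1}^k\frac{2\beta_i}{\prod_{l<i}\nu_l}\Big)\le(J-1)(2\sigma+32N^2\sigma r)\le\epsilon rm\le\Delta.$$

### 4. Information revealed by a query

At the start of each epoch, reveal all signs of earlier epochs for free. To answer a query $(y,v)$ in epoch $b$, it then suffices to supply the value and a subgradient of $G_b$.

The function $G_b$ is the maximum, over pairs $(a,l)\in\mathcal A\times\{1,\dots,h\}$, of the terms

$$c_a(y)+|v_l-\sigma s_{b,a,l}|\le c_a(y)+|v_l|+\sigma.\tag{15}$$

Equality holds when $s_{b,a,l}v_l\le0$. Order the pairs by decreasing right side of (15), breaking ties lexicographically. This order depends only on the query. Define $\nabla G_b(y,v)$ to be the gradient of the first maximizing term in this order, with the derivative of $|\cdot|$ at zero taken to be zero. This also fixes the subgradient selections of the local losses.

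Now scan the pairs in order, exposing their signs. Stop at the first pair with $s_{b,a,l}v_l\le0$, or at the end of the list. No later term exceeds the term at which the scan stops. The scanned signs therefore determine both the value and the selected subgradient.

Condition on the algorithm's random seed. The next sign to be exposed is always determined by the signs exposed so far. Hence the unexposed signs remain independent and uniform. Each newly exposed sign stops the scan with conditional probability at least $1/2$, so a query exposes at most two new signs in expectation. Over the whole horizon, the scans expose at most $2KT$ signs in expectation.

### 5. The regret

Call phase $(b,a)$ *solved* if the scans expose all $h$ signs of $s_{b,a}$ by the end of the run. Different phases have different signs. The expected number of solved phases is therefore at most $2KT/h\le J/2$.

Consider the moment at which the algorithm commits to $x^{(t)}=(y,v)$ in phase $(b,a)$. This point is determined by the seed and the exposed signs. If some $s_{b,a,l}$ is still unexposed, then by (14) the conditional expected regret of the round is at least

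$$\frac1{10}\cdot\frac{|v_l-\sigma|+|v_l+\sigma|}2\ge\frac\sigma{10}.$$

Such a sign exists whenever the phase is never solved. Thus each round has expected regret at least $\sigma/10$ times the probability that its phase is never solved. Summing over the rounds gives

$$\mathbb E\,R_{[1,T]}\ge\frac\sigma{10}\cdot\frac T{2J}\cdot\frac J2=\frac{\sigma T}{40}\ge\frac{T\epsilon_*}{5120\,(N^2+\sqrt K)}.\qquad∎$$

## Appendix F. Explicit Rates: Proof of Corollary 1

Since $M$ is nonincreasing, the following comparisons hold for $\kappa\ge1$. If $M(\epsilon)\le\kappa T\epsilon^2$, then $\epsilon_*\le\sqrt\kappa\,\epsilon$. If $M(\epsilon)\ge T\epsilon^2/\kappa$, then $\epsilon_*\ge\epsilon/\sqrt\kappa$.

**Part 1.** The case $\Delta=0$ is immediate, so let $\Delta>0$. Take

$$\epsilon=\max\Big\{T^{-1/2},\ (\Delta^\gamma/T)^{1/(2+\gamma)},\ (\Delta^\gamma\Gamma^{1-\gamma}/T)^{1/3}\Big\}\le1.$$

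Then $T\epsilon^2=\max\{1,\ A^\gamma,\ A^\gamma(\Gamma/\epsilon)^{1-\gamma}\}$.

Put $u=\min\{1,\Lambda/A\}$. Since $\Delta\le1$, we have $\epsilon\le u\le1$. The inequality $1-j/2\le2^{-j}$ for integers $j\ge0$ gives

$$B_q\ge A\,u^{(1-(k-q)/2)\,2^{-q}}\ge A\,u^{2^{-k}}=\min\{A,B_k\}.$$

Therefore $M(\epsilon)=\min\{T,\,1+A,\,1+B_k\}$. Moreover, $B_k=A^\gamma\Lambda^{1-\gamma}\le1+A$, because $\Gamma\le\Delta$. All three entries of the minimum are thus at least $T\epsilon^2$, and the last is at most $3T\epsilon^2$. So $\epsilon\le\epsilon_*\le\sqrt3\,\epsilon$.

**Part 2.** Take $\epsilon=T^{-2/(N+3)}$. Then $B_0=\epsilon^{-k/2}=T\epsilon^2$, so $M(\epsilon)\le2T\epsilon^2$. This gives the upper estimate.

Under the additional hypotheses, $A\ge\epsilon^{-(k+1)/2}\ge B_0$. Hence

$$B_q^{2^q}\ge\epsilon^{-(k2^q+2^q-1-q)/2}\ge B_0^{2^q}\qquad\text{for every }q.$$

Since also $L+1=T\ge B_0$, we obtain $M(\epsilon)\ge T\epsilon^2$.

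**Part 3.** Here $\Lambda\ge A$, so every $B_q\ge A$ and $\epsilon_*=\epsilon_0$. By (2), $\mathcal R_*\asymp\mathcal R_0$. For the lower bound, apply Theorem 2 with two clients. Any further clients copy the loss of the last client and share its weight equally with it. This changes neither the budgets nor the information available.

**Part 4.** Evaluate (1) at $\epsilon_0$, and let $m_0=\min\{L,\Delta/\epsilon_0\}\le T$. From $T\epsilon_0^2\le(1+\Delta)/\epsilon_0$ we get $\epsilon_0\le T^{-\delta/3}$. There are two cases for $q$.

- If $2^q\ge\log_2T$, then $B_q\ge m_0^{1-2^{-q}}\ge m_0/2$.
- Otherwise $k-q\ge6/\delta$. Then $\epsilon_0^{-(k-q)/2}\ge T\ge m_0$, so $B_q\ge m_0$.

Hence $M(\epsilon_0)\ge(1+m_0)/2=T\epsilon_0^2/2$, and so $\epsilon_*\ge\epsilon_0/\sqrt2$. By (2), $\mathcal R_*\asymp\mathcal R_0$. For the lower bound, apply Theorem 2 with $N_0$ clients and add copies as in part 3. ∎
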